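# The communication cost of strong rank revealing QR for row partitioned matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many words must be exchanged to select $k\ge2$ columns that give a strong rank revealing QR factorization with parameter $f$, when an $m\times n$ matrix is distributed by blocks of rows. Tournament pivoting has been proposed for this task with both $f$ and the number of words independent of $n$. We show that no algorithm achieves this, and we determine the tradeoff up to small factors. For every fixed $\varepsilon>0$ and every $f\ge(\log n)^{c/\varepsilon}$, with $c$ a constant and $n$ large, we give a randomized algorithm that exchanges $k^{\varepsilon}(n/f^2+k^2)$ words per processor, up to polylogarithmic factors. Conversely, every randomized algorithm needs $\Omega((n-k)/f^2)$ bits, up to an additive logarithmic term. An algorithm that chooses its pivots after a single reduction, for example by pivoting on a sketch, needs $\Omega(k(n-k)/f^2)$ bits. We assume fixed point input of rank at least $k$, shared randomness, and exact local arithmetic.

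## 1 Introduction

We consider the selection of $k$ columns of a large matrix $A\in\mathbb R^{m\times n}$ stored on $P$ processors. Moving these columns to the front gives the factorization

$$A\Pi=\begin{bmatrix}Q_1&Q_2\end{bmatrix}\begin{bmatrix}R_{11}&R_{12}\\&R_{22}\end{bmatrix},\qquad R_{11}\in\mathbb R^{k\times k},\tag{1}$$

and the low rank approximation $Q_1Q_1^TA$. Let $\omega_i$ be the norm of row $i$ of $R_{11}^{-1}$ and $\gamma_j$ the norm of column $j$ of $R_{22}$. Following Gu and Eisenstat [14], we call (1) a strong rank revealing QR factorization (strong RRQR) with parameter $f$ if

$$(R_{11}^{-1}R_{12})_{ij}^2+\omega_i^2\gamma_j^2\le f^2\qquad\text{for all }i,j.\tag{2}$$

This condition bounds the coefficients with which each column is interpolated. It also implies that $R_{11}$ and $R_{22}$ reveal the singular values of $A$.

For a matrix partitioned into blocks of columns, tournament pivoting [9] obtains a bound of type (2) in one reduction. For fixed $P$, neither the bound nor the volume of communication depends on $n$. Beaupère and Grigori [3] introduce a tournament for blocks of rows, called 1Dr-TP, and use it to build an algorithm for two-dimensional grids. They again state a parameter and a word count that are both independent of $n$.

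This leads to the question studied here: *for a matrix distributed by rows, how many words does a given value of $f$ cost?* The guarantee stated in [3] for 1Dr-TP turns out not to hold. Our answer has three parts.

* Every randomized algorithm exchanges $\Omega((n-k)/f^2)-O(\log(nf))$ bits (Theorem 4).
* If the pivots are chosen after a single reduction, $\Omega(k(n-k)/f^2)$ bits are needed (Theorem 5).
* With several reductions the factor $k$ can be almost entirely removed. For each integer $1\le D\le k$ there is a threshold $f_D=(O(\log n\log k))^{D+1}$ such that our algorithm QRBE attains any $f\ge f_D$ with

$$O\!\left(D^2k^{1/D}\log^3 n\,\Big(f_D^2\,\frac{n}{f^2}+k^2\log^4n\Big)\right)\tag{3}$$

  words per processor (Theorem 6 and Corollary 1).

The third part is the main result. For fixed $D$ and $f_D\le f\le\sqrt n/k$, the cost is thus $n/f^2$ up to a factor $k^{1/D}\,\mathrm{polylog}(nP)$.

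Randomized pivoting [11, 22], including randomized strong RRQR [13], selects columns from a sketch with $n$ columns and at least $k$ rows. On a row partition this takes at least $kn$ words. For polylogarithmic $f$ and $k\le\sqrt n$, the bound (3) is smaller by a factor $k^{1-1/D}/\mathrm{polylog}(n)$, and Theorem 5 shows that no single sketch can match it. Fakih and Grigori [12] also compress the columns, with bounds on $R_{11}^{-1}R_{12}$ that grow with $n$. The column selection results of [4] concern column partitions and the Frobenius norm.

The closest work we know is that of Mahabadi, Razenshteyn, Woodruff and Zhou [16] on data streams. They approximate the maximum volume within $\alpha^kk!$ in space proportional to $n/\alpha^2$, with further factors polynomial in $k$ and the dimension. They also derive a lower bound from the $\ell_\infty$ problem of [2], which we use in Theorem 4. Such a volume guarantee gives (2) only with $f=\alpha^kk!$.

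Section 2 fixes the model and recalls known results. Section 3 discusses 1Dr-TP and proves the lower bounds. Section 4 presents QRBE and its guarantee, and Section 5 counts its messages and words.

## 2 Notation and background

### 2.1 Notation and model

We assume $2\le k<n$ and $\operatorname{rank}A\ge k$.

* A $k$-set is a set of $k$ column indices. We write $A_I=A[:,I]$ and $\operatorname{vol}_A(I)=\det(A_I^TA_I)^{1/2}$.
* $\mathcal I$ is the identity matrix, $e_i$ is its $i$th column, and $\|\cdot\|_*$ is the sum of the singular values.
* The entries of $A$ are integers of absolute value at most $a_{\max}$. A word has $O(\log(a_{\max}mnP))$ bits. Local arithmetic is exact, and the processors share a source of random numbers.
* A matrix is *held additively* if it is a sum of $P$ terms, one known to each processor. This covers row partitions and two-dimensional grids. It is preserved under multiplication on either side by a matrix known to all.
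* An all-reduce of $w$ words along a binary tree costs $O(w)$ words per processor and $O(\log P)$ messages on the critical path.
* *With high probability* means with probability at least $1-n^{-c}$, where the constant $c$ can be chosen freely at the expense of the constants in $O(\cdot)$.

### 2.2 Background on strong RRQR, factorization norms and sampling

**Theorem 1.** (Lemma 3.1 and Theorem 3.2 in [14]) *Let $I$ be the $k$-set selected in (1). The left side of (2) equals $\operatorname{vol}_A(J)^2/\operatorname{vol}_A(I)^2$, where $J$ is obtained by exchanging the $i$th selected column with the $j$th remaining one. If (2) holds, then with $\kappa=\sqrt{1+f^2k(n-k)}$,*

$$\sigma_i(A)/\kappa\le\sigma_i(R_{11})\le\sigma_i(A),\qquad\sigma_{k+j}(A)\le\sigma_j(R_{22})\le\kappa\,\sigma_{k+j}(A).\tag{4}$$

The factorization norm of a matrix $T$ is the least $\gamma$ for which $T=XY$, with the rows of $X$ of norm at most $1$ and the columns of $Y$ of norm at most $\gamma$. It is the value of a semidefinite program, with the following dual.

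**Theorem 2.** (Theorem 9 in [15], Theorem 2.4 in [17]) *The factorization norm of $T$ is the maximum of $\|\operatorname{diag}(\mu)^{1/2}\,T\operatorname{diag}(\nu)^{1/2}\|_*$ over probability vectors $\mu,\nu$.*

**Theorem 3.** (Theorem 5.39 in [21]; Theorem 1.1 in [20], see also [8]) *There is a constant $c$ such that each of the following holds with probability at least $1-\delta$.*

*(i) Fix a subspace of dimension $r$. If $\Psi$ has $t\ge c(r+\log(1/\delta))$ rows of independent random signs, then $\frac12\|x\|\le\|\Psi x\|/\sqrt t\le\frac32\|x\|$ for all $x$ in the subspace.*

*(ii) Let $V$ have $r\ge2$ rows and columns $v_j$, and let $\tau_j=v_j^T(VV^T)^+v_j$. Keep each $j$ independently with probability $p_j\ge\min(1,c\,\tau_j\log(r/\delta))$. Then $\frac12VV^T\preceq\sum_{j\text{ kept}}v_jv_j^T/p_j\preceq\frac32VV^T$.*

## 3 Lower bounds for 1D block row partitioned matrices

In 1Dr-TP each row block selects $k$ columns by strong RRQR, and the final columns are chosen among these candidates. We first illustrate the difficulty with $k=2$ and two blocks,

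$$A_1=\begin{bmatrix}1&0&\eta&0\\0&\epsilon&0&0\end{bmatrix},\qquad A_2=\begin{bmatrix}1&0&-\eta&0\\0&\epsilon&0&0\end{bmatrix},\qquad 0<\epsilon<\eta=\frac1{2f}.$$

In each block only the pair $\{1,2\}$ satisfies (2), so the tournament returns it. In $A=[A_1;A_2]$ the third column is orthogonal to the first two, and

$$\frac{\sigma_2(A)}{\sigma_2(R_{11})}=\frac{\sigma_1(R_{22})}{\sigma_3(A)}=\frac\eta\epsilon .$$

This ratio is unbounded, so [3, Theorem 4] fails in the version cited. Its proof replaces each $\tilde Q_\ell^T\tilde Q_\ell$ by the identity, whereas only the sum of these matrices over $\ell$ is the identity.

The missing column is visible only in the difference of the blocks. We now use this effect against arbitrary algorithms. Let $f\ge1$, and set $g=\lfloor f\rfloor+1$, $k'=\lfloor k/2\rfloor$, $N=n-k$ and $\Lambda=kg^2$. Given $X\in\{0,\dots,g\}^{k'\times N}$, an index $i\le k'$ and $y\in\{0,\dots,g\}^N$, define

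$$\begin{bmatrix}A_1\\A_2\end{bmatrix}=\begin{bmatrix}\Lambda\mathcal I_{k'}&0&0&X\\ \Lambda\mathcal I_{k'}&\Lambda E_i&e_i&e_iy^T\end{bmatrix},\tag{5}$$

where $E_i$ is $\mathcal I_{k'}$ without column $i$. If $k$ is odd, add a row to $A_2$ and a column to $A$, both zero except for a $1$ where they meet. Pad with zero rows to obtain $P\ge2$ blocks of $k$ rows. The matrix has rank $k$ and entries at most $4kf^2$.

Call a $k$-set *admissible* if $R_{11}$ is invertible and all entries of $R_{11}^{-1}R_{12}$ are at most $f$ in absolute value. This is weaker than (2). The *gap* of a column of (5) is its entry in row $i$ of $A_1$ minus its entry in row $i$ of $A_2$. The last $N+1$ columns of (5) have gaps $-1$ and $X_{ij}-y_j$.

**Lemma 1.** *An admissible set contains exactly one of the last $N+1$ columns of (5). The absolute value of its gap is at least $1/f$ times the largest absolute gap.*

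*Proof.* Every column is a combination of the $k$ selected ones, with coefficients at most $f$ in absolute value.

Consider one of the $2k'-1$ columns containing $\Lambda$. There is a linear form that equals $\Lambda$ on it, vanishes on the other such columns, and is at most $g$ in absolute value on all the rest. For the first group it is a row of $A_1$. For the second it is a row of $A_2$ minus the same row of $A_1$. If this column were not selected, we would have $\Lambda\le kfg<\Lambda$.

The column added for odd $k$ must be selected too, so one place remains. The gap is a linear form that vanishes on the $k-1$ forced columns. Hence the coefficient of any column on the last selected one is the ratio of their gaps. ∎

In the next two theorems, an algorithm is *correct* if a designated processor outputs an admissible set with probability at least $2/3$. This is required for every integer matrix of rank $k$, with entries at most $4kf^2$ in absolute value, given as $P$ blocks of $k$ rows.

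**Theorem 4.** *Let $P\ge2$. In any correct algorithm, processor 1 sends and receives a total of $\Omega((n-k)/f^2)-O(\log(nf))$ bits in the worst case.*

*Proof.* Suppose two parties hold $x,y\in\{0,\dots,g\}^N$ and must distinguish $\|x-y\|_\infty\le1$ from $\|x-y\|_\infty\ge g$ with bounded error. This requires $\Omega(N/g^2)$ bits [2, Section 8]. Shared randomness saves at most $O(\log(Ng))$ bits [18].

Form (5) with $i=1$, with $x^T$ as the first row of $X$, and with the other rows of $X$ zero. One party simulates processor 1 and the other simulates the remaining processors. By Lemma 1, the selected gap has absolute value $1$ in the first case and at least $g/f>1$ in the second. The parties learn this gap with $O(\log(ng))$ further bits. ∎

**Theorem 5.** *Let $P=2$. Suppose that in a correct algorithm processor 1 sends one message of $b$ bits, after which processor 2 gives the output. Then $b\ge\lfloor k/2\rfloor(n-k)/(72f^2)$.*

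*Proof.* We follow the method of [2]. Let $\Delta$ be uniform in $\{0,\dots,g-1\}^{k'\times N}$, and obtain $X$ by adding an independent uniform bit to each entry. Let $\mathsf m$ be the message and $\mathsf r$ all the random numbers of the algorithm. The entries of $X$ are independent given $(\Delta,\mathsf r)$, so the mutual information satisfies

$$b\ge \mathrm I(X;\mathsf m\mid\Delta,\mathsf r)\ge\sum_{i,j}\mathrm I(X_{ij};\mathsf m\mid\Delta,\mathsf r).$$

Fix $(i,j)$, and let $\Delta'$ be $\Delta$ without this entry. Let $\pi_a$ be the law of $(\mathsf m,\mathsf r,\Delta')$ when $X_{ij}=a$.

We use the Hellinger distance, $d_H^2(\pi,\pi')=1-\int\sqrt{d\pi\,d\pi'}$. If a uniform bit chooses between two laws, its mutual information with the sample is at least their $d_H^2$ [2, Section 6]. Since $(\mathsf r,\Delta')$ is independent of $(X_{ij},\Delta_{ij})$,

$$\mathrm I(X_{ij};\mathsf m\mid\Delta,\mathsf r)\ge\frac1g\sum_{a=0}^{g-1}d_H^2(\pi_a,\pi_{a+1})\ge\frac{d_H^2(\pi_0,\pi_g)}{g^2}.$$

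The last step uses the triangle and Cauchy–Schwarz inequalities.

Now run processor 2 on (5), with $y$ equal to row $i$ of $\Delta$ except that $y_j=0$. Its output is a function of $(\mathsf m,\mathsf r,\Delta')$. The column containing $X_{ij}$ has gap $a$, and all other gaps are at most $1$ in absolute value. By Lemma 1, an admissible set contains this column if $a=g$ and omits it if $a=0$.

The total variation distance between $\pi_0$ and $\pi_g$ is therefore at least $1/3$. It is also at most $\sqrt2\,d_H$, so $d_H^2(\pi_0,\pi_g)\ge1/18$. Sum over $(i,j)$ and use $g\le2f$. ∎

## 4 QR factorization with block exchanges

We now introduce QRBE. The processors share only about $k\,\mathrm{polylog}(n)$ columns at a time, and they improve the selected set by exchanging blocks of these columns. (Block exchanges are used for determinant maximization in [5].) When the exchanges stop, they yield one quadratic form that bounds the effect of every possible exchange. Each remaining column is then tested through a single number, rather than through its $k$ interpolation coefficients.

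Throughout this section $B\in\mathbb Z^{d\times n}$ is held additively, with $d=\Theta(k\log n)$ and with entries that fit in a word. Its columns are $b_j$, and $\operatorname{vol}=\operatorname{vol}_B$.

### 4.1 Certificates for block exchanges

Let $I$ be a $k$-set with $\operatorname{vol}(I)>0$. Put

$$t_j=B_I^+b_j,\qquad r_j=b_j-B_It_j,\qquad\omega^2=\max_i\big((B_I^TB_I)^{-1}\big)_{ii}.$$

A *certificate* for $I$ is a positive definite matrix $Z$, indexed by $I$, with diagonal entries at most $1$. It gives column $j$ the *score*

$$s_j=t_j^TZ^{-1}t_j+\omega^2\|r_j\|^2=b_j^TQb_j,\tag{6}$$

where $Q\succeq0$ depends only on $B_I$ and $Z$.

**Lemma 2.** *Let $T=B_I^+B$. For any certificate and any $k$-set $J\ne I$,*

$$\det\big(T[I\setminus J,\,J\setminus I]\big)^2\le\frac{\operatorname{vol}(J)^2}{\operatorname{vol}(I)^2}\le\prod_{j\in J\setminus I}2s_j .$$

*Proof.* Let $S=I\setminus J$ and $u=|S|$. Project all columns on the orthogonal complement of the range of $B_{I\cap J}$, and let $G$ be the Gram matrix of the projected columns in $S$. It is a Schur complement, so $G^{-1}=(B_I^TB_I)^{-1}[S,S]$.

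The projected columns in $J\setminus I$ have the same Gram matrix as the vectors $y_j=[G^{1/2}t_j[S];\,r_j]$. With $Y$ the matrix of these $u$ vectors,

$$\operatorname{vol}(J)^2/\operatorname{vol}(I)^2=\det(Y^TY)/\det G .$$

Dropping the $r_j$ can only decrease $\det(Y^TY)$, which gives the lower bound.

For the upper bound, define

$$F=Z[S,S]+\omega^{-2}G^{-1},\qquad M=\begin{bmatrix}G^{-1/2}F^{-1}G^{-1/2}&\\&\omega^2\mathcal I\end{bmatrix}.$$

The diagonal entries of $F$ are at most $2$, so $\det F\le2^u$ by Hadamard's inequality. We have $F^{-1}\preceq Z[S,S]^{-1}$ and $t_j[S]^TZ[S,S]^{-1}t_j[S]\le t_j^TZ^{-1}t_j$, and hence $y_j^TMy_j\le s_j$.

Since $F^{-1}\preceq\omega^2G$, the $u$ smallest eigenvalues of $M$ are those of its first block. Their product is $1/(\det F\det G)$. Interlacing and Hadamard's inequality now give

$$\frac{\det(Y^TY)}{\det F\,\det G}\le\det(Y^TMY)\le\prod_{j\in J\setminus I}s_j.\qquad∎$$

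The next lemma rests on the comparison between the factorization norm and subdeterminants due to Matoušek, Nikolov and Talwar [17, Theorem 3.1]. We include the argument to make it constructive, using conditional expectations as in [19]. Set $\Gamma=6(1+\ln k)$.

**Lemma 3.** *Let $I\subseteq C$ and $\theta\ge1$. From $B_C$ one can compute either a $k$-set $J\subseteq C$ with $\operatorname{vol}(J)>\theta^{|J\setminus I|}\operatorname{vol}(I)$, or a certificate with $s_j\le\Gamma^2\theta^2$ for all $j\in C$.*

*Proof.* If $\omega\|r_j\|>\theta$ for some $j\in C$, exchange $j$ with the index attaining $\omega$ and apply Theorem 1.

Otherwise let $T=B_I^+B_C$, and solve the program of Theorem 2 to within a factor $2$. This gives $T=XY$, with rows of $X$ of norm at most $1$ and columns of $Y$ of norm at most $\gamma$. It also gives $\mu,\nu$ such that the singular values of $\operatorname{diag}(\mu)^{1/2}T\operatorname{diag}(\nu)^{1/2}$ satisfy $\sum_u\sigma_u\ge\gamma/2$.

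*Case 1.* Suppose $\sigma_u\le e\theta/u$ for all $u\le k$. Then $\gamma\le2e\theta(1+\ln k)$. As $T$ has rank $k$, the matrix $Z=XX^T$ is a certificate. Since $X^TZ^{-1}X$ is an orthogonal projector, $t_j^TZ^{-1}t_j\le\gamma^2$. Hence $s_j\le\gamma^2+\theta^2\le\Gamma^2\theta^2$ on $C$.

*Case 2.* Suppose $\sigma_u>e\theta/u$ for some $u$. By the Cauchy–Binet formula, the coefficient of $z^u$ in $\det(\mathcal I+z\operatorname{diag}(x)T\operatorname{diag}(y)T^T)$ is

$$\Phi(x,y)=\sum_{|S|=|S'|=u}\det(T[S,S'])^2\prod_{i\in S}x_i\prod_{j\in S'}y_j .$$

Draw $u$ rows from $\mu$ and $u$ columns from $\nu$, independently. The expected square of the resulting minor is

$$(u!)^2\Phi(\mu,\nu)\ge(u/e)^{2u}\sigma_u^{2u}>\theta^{2u}.$$

Fix the draws one at a time without decreasing the conditional expectation. To evaluate it once $a$ distinct rows and $a'$ distinct columns are fixed, replace their weights in $\Phi(\mu,\nu)$ by a variable $\xi$. The conditional expectation is $(u-a)!(u-a')!$ times the coefficient of $\xi^{a+a'}$, which is found by interpolation.

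We obtain a minor of order $u$ whose absolute value exceeds $\theta^u$. Its columns from $I$ are unit vectors, so deleting them with their matching rows leaves this value unchanged. The lower bound of Lemma 2 then gives $J$. ∎

### 4.2 Two reduction operations

The first operation is a form of CountSketch [6].

**Lemma 4.** *Let $X$ be a real matrix with columns $x_1,\dots,x_n$, held additively. Suppose all processors know $\beta\ge1$ and $\rho\le n^{O(1)}$ such that $\sum_j\min(1,\|x_j\|^2)\le\beta$ and $\max_j\|x_j\|\le\rho$. One all-reduce of $O(\beta\log n)$ words gives them a set $H$ such that, with high probability,*

$$\{j:\|x_j\|\ge56\}\subseteq H\subseteq\{j:\|x_j\|\ge1\}.$$

*Proof.* In one trial, draw a standard Gaussian vector $z$ and independent signs $\xi_j$, and assign the columns independently and uniformly to $\lceil10\beta\rceil$ buckets. The value of a bucket is the sum of $\xi_jz^Tx_j$ over its columns.

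Each processor rounds its share of each value to a multiple of $1/P$. The numerators are added modulo $2\lceil P(3\rho+2)\rceil+1$, so they fit in a word. Any value of modulus at most $3\rho+1$ is recovered with error at most $1$.

Fix $j$. With probability at least $0.89$ we have $\|x_j\|/8\le|z^Tx_j|\le3\|x_j\|$. The other columns contribute more than $1$ in modulus to its bucket with probability at most $0.1$. This follows from a union bound for collisions with columns of norm above $1$, and from Chebyshev's inequality for the rest.

Thus, with probability at least $0.79$, the recovered modulus lies in $[\|x_j\|/8-2,\ 3\|x_j\|+2]$. Run $O(\log n)$ trials together, and put $j$ in $H$ if its median modulus is at least $5$. A Chernoff bound and a union bound over $j$ conclude. ∎

The second operation combines sketched leverage scores [10] with precision sampling [1].

**Lemma 5.** *Let $w_j\in\{1,4,16,\dots\}$ be weights known to all, with sum $W\le n^{O(1)}$. Two all-reduces of $O(d^2+d\log^3n)$ words give a set $C$ such that, with high probability, $|C|=O(d\log^2n)$ and*

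$$\sum_jw_j\,b_j^TQb_j\le3W\max_{j\in C}b_j^TQb_j\qquad\text{for every }Q\succeq0.\tag{7}$$

*Proof.* Let $V$ have columns $v_j=\sqrt{w_j}\,[b_j;1]$, and let $\tau_j$ be as in Theorem 3, so that $\sum_j\tau_j\le d+1$. All-reduce the integer matrix $Y=V\Omega$, where $\Omega$ has $t=O(d)$ columns of random signs. By Theorem 3(i), applied to the row space of $V$, the numbers $\tilde\tau_j=\frac94t\|Y^+v_j\|^2$ satisfy $\tau_j\le\tilde\tau_j\le9\tau_j$.

Let $p_j=c\,\tilde\tau_j\log n$ for a large constant $c$. Draw independent uniform $u_j\in(0,1]$, and put $C'=\{j:u_j\le p_j\}$ and $\lambda_j=w_j/\min(1,p_j)$. Apply Theorem 3(ii). Its leading block and its last diagonal entry give

$$\sum_jw_jb_jb_j^T\preceq2\sum_{j\in C'}\lambda_jb_jb_j^T,\qquad\sum_{j\in C'}\lambda_j\le\tfrac32W.$$

So (7) holds for every $C\supseteq C'$.

To find such a set, scale the columns of $Y^+V$ to vectors $x_j$ with $\|x_j\|^2=56^2p_j/u_j$. The scaling factors depend only on $c,t,n,u_j$, so these vectors are held additively. For all $a\ge0$,

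$$\mathbb E\min(1,a/u_j)\le(a+1/n)(1+\ln n),$$

since the left side is nondecreasing in $a$ and equals $a(1+\ln(1/a))$ on $(0,1]$. By a Chernoff bound, $\sum_j\min(1,\|x_j\|^2)\le\beta$ with high probability, for a known $\beta=O(d\log^2n)$. Also $\min_ju_j\ge n^{-O(1)}$ with high probability. Lemma 4 then returns a set $C\supseteq C'$ with $|C|\le\beta$. ∎

### 4.3 QRBE algorithm

Set

$$L=\lceil\log_2(en)\rceil^2,\qquad K=336\,\Gamma\sqrt L,\qquad f_D=3(2K)^{D+1}.$$

Algorithm 1 performs one sweep at a fixed exchange threshold $\theta$. There may be too many columns with large scores to collect them. Their weights are raised instead, as in Clarkson's method for linear programming [7], so that they are better represented in the next sample.

---

**Algorithm 1** Sweep

**Require:** $B$, $C_0$, $\varphi$ from Algorithm 2, a $k$-set $I$ with $\operatorname{vol}(I)>0$, threshold $\theta\ge2$

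1. $w_j\leftarrow1$ for all $j$, $\ U\leftarrow0$, $\ h\leftarrow3\sqrt L\,\Gamma\theta$
2. **for** step $\ell=1,\dots,L$ **do**
3. &emsp; Let $C$ be the union of $C_0$, $I$ and the set of Lemma 5; all-reduce $B_C$
4. &emsp; **while** Lemma 3 returns a set $J$ **do** $U\leftarrow U+|J\setminus I|$, $\ I\leftarrow J$
5. &emsp; Let $Q$ be the form (6) of the certificate returned
6. &emsp; Find $H$ by Lemma 4, with $X=Q^{1/2}B/h$, $\ \beta=|C_0|+n/\varphi^2$, $\ \rho=\sqrt n$
7. &emsp; $w_j\leftarrow4w_j$ for all $j\in H$
8. **end for**

**Ensure:** the set $I$ and the number $U$ of columns exchanged

---

Algorithm 2 raises the threshold whenever a sweep exchanges few columns. It also magnifies one fixed sample $C_0$ by a factor $\varphi$. This makes the average score of the other columns small, and it is the source of the factor $1/f^2$ in (3).

---

**Algorithm 2** QRBE: column selection by block exchanges

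**Require:** $A$ held additively, rank $k$, integer $1\le D\le k$, parameter $f\ge f_D$

1. Draw a $d\times m$ matrix $\Psi$ of random signs, and form the local terms of $\Psi A$
2. Let $C_0$ be the set of Lemma 5 for $\Psi A$ with unit weights
3. $\varphi\leftarrow\min(n,\lfloor f/f_D\rfloor)$; let $B$ be $\Psi A$ with the columns in $C_0$ multiplied by $\varphi$
4. All-reduce $B_{C_0}$, and choose a $k$-set $I\subseteq C_0$ with $\operatorname{vol}(I)>0$
5. Run one sweep with $\theta_0=2$ (level $0$)
6. **for** level $q=1,\dots,D$ **do**
7. &emsp; Run sweeps with $\theta_q=2(2K)^q$ until one returns $U<k^{1-q/D}$
8. **end for**

**Ensure:** indices $I$ of $k$ columns of $A$

---

The full matrix $\Psi A$ is never reduced. All processors perform the exchanges on the same data, so they agree on $I$, $Q$ and $w$.

### 4.4 Strong rank revealing property of QRBE

We first assume that every call to Lemmas 4 and 5 whose hypotheses hold succeeds. Then (7) and the magnification of $C_0$ give

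$$\sum_{j\notin C_0}b_j^TQb_j\le\frac{3n}{\varphi^2}\max_{j\in C_0}b_j^TQb_j\qquad\text{for every }Q\succeq0.\tag{8}$$

**Lemma 6.** *In a sweep, the hypotheses of Lemmas 4 and 5 hold at every call. If the sweep starts from $I$ and returns $I'$ and $U$, then $|I'\setminus I|\le U$ and $\operatorname{vol}(I')\ge\theta^U\operatorname{vol}(I)$. Moreover, for every $k$-set $J$,*

$$\operatorname{vol}(J)\le(K\theta)^{|J\setminus I'|+\min(U,k)}\operatorname{vol}(I').\tag{9}$$

*Proof.* The first two inequalities follow from line 4.

We show by induction that the total weight $W$ is at most $n(1+1/L)^{\ell}\le en$ after step $\ell$. In each step the scores on $C$ are at most $\Gamma^2\theta^2=h^2/(9L)$. By (7),

$$\sum_jw_js_j\le\frac{Wh^2}{3L}.\tag{10}$$

In particular $s_j\le nh^2$ for all $j$. Since $C_0\subseteq C$, (8) gives $\sum_j\min(1,s_j/h^2)\le|C_0|+n/\varphi^2$. So Lemma 4 applies in line 6, and

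$$\{j:s_j\ge56^2h^2\}\subseteq H\subseteq\{j:s_j\ge h^2\}.$$

By (10), the weight of $H$ is at most $W/(3L)$. Line 7 therefore adds at most $W/L$, which completes the induction.

It follows that each column belongs to $H$ in at most $\log_2(en)$ steps. Let $\bar s_j^{\,\ell}$ be the maximum of $56^2h^2$ and the score of column $j$ at step $\ell$. It equals $56^2h^2$ when $j\notin H$, and it is always at most $56^2h^2n$. Thus

$$\Big(\prod_{\ell=1}^L2\bar s_j^{\,\ell}\Big)^{1/L}\le2\cdot56^2h^2\,n^{\log_2(en)/L}\le(112h)^2=(K\theta)^2.\tag{11}$$

Let $I_\ell$ be the selected set at the end of step $\ell$, and let $E=\bigcup_\ell(J\setminus I_\ell)$. An element of $E\cap I'$ was absent from some $I_\ell$, so it entered through a later exchange. Hence $|E|\le|J\setminus I'|+\min(U,k)$.

Volumes never decrease and $\bar s_j^{\,\ell}\ge1$, so Lemma 2 gives, for each $\ell$,

$$\operatorname{vol}(J)^2\le\operatorname{vol}(I')^2\prod_{j\in E}2\bar s_j^{\,\ell}.$$

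Take the geometric mean over $\ell$ and use (11). ∎

By (9), a sweep with few exchanges leaves little volume to be gained at a higher threshold. This is what limits the number of sweeps.

**Theorem 6.** *Let $1\le D\le k$ and $f\ge f_D$. With probability at least $1-1/n$, QRBE stops after $O(D^2k^{1/D}\log^3n)$ steps of Algorithm 1 and returns a $k$-set $I$ of positive volume such that*

$$\operatorname{vol}_A(J)\le f^{|J\setminus I|}\operatorname{vol}_A(I)\qquad\text{for every $k$-set }J.\tag{12}$$

*In particular (2) and (4) hold, and $\operatorname{vol}_A(I)$ is within a factor $f^k$ of the maximum volume.*

*Proof.* Apply Theorem 3(i) to the at most $n^k$ spans of $k$ columns of $A$. With high probability, $\Psi/\sqrt d$ changes norms by a factor in $[\frac12,\frac32]$ on all of them. Then $\operatorname{rank}B\ge k$. Taking for $Q$ in (8) the projector on the orthogonal complement of the range of $B_{C_0}$ shows that $B_{C_0}$ has the same range as $B$. So line 4 of Algorithm 2 is well defined.

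We have $K\theta_q=(2K)^{q+1}$. By (9), the set $I_q$ at the end of level $q$ satisfies

$$\operatorname{vol}(J)\le(2K)^{(q+1)(|J\setminus I_q|+u_q)}\operatorname{vol}(I_q)\qquad\text{for every }J,\tag{13}$$

with $u_q\le k^{1-q/D}$. At the last level the stopping rule is $U<1$, so $u_D=0$.

*Number of steps.* Suppose that $V$ columns have been exchanged so far at level $q\ge1$, and that the current set is $I$. Then $|I\setminus I_{q-1}|\le V$. Lemma 6 and (13) for level $q-1$ give

$$\theta_q^{\,V}\le\frac{\operatorname{vol}(I)}{\operatorname{vol}(I_{q-1})}\le(\theta_q/2)^{V+u_{q-1}}.$$

Therefore $V\le u_{q-1}\log_2(\theta_q/2)\le k^{1-(q-1)/D}D\log_2(2K)$. Each sweep that does not end the level exchanges at least $k^{1-q/D}$ columns. The level thus has at most $1+k^{1/D}D\log_2(2K)$ sweeps.

Each sweep has $L$ steps, which gives the stated count. This count is polynomial in $n$, and every call uses fresh random numbers. A union bound over the first call that fails gives the stated probability.

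*Return to $A$.* Let $I=I_D$ and $u=|J\setminus I|$. By (13), $\operatorname{vol}_B(J)/\operatorname{vol}_B(I)\le(f_D/3)^u$. Undoing the magnification multiplies this ratio by at most $\varphi^u$.

After the volume of $I\cap J$ is cancelled, the ratio is a product of $u$ distances divided by another product of $u$ distances. Each is the distance from a column to the span of some other columns in the same $k$-set. So $\Psi/\sqrt d$ changes each by a factor in $[\frac12,\frac32]$, and passing from $\Psi A$ to $A$ multiplies the ratio by at most $3^u$. Since $\varphi f_D\le f$, we obtain (12). The case $u=1$ and Theorem 1 give (2) and (4). ∎

## 5 Parallel cost of QRBE

One step of Algorithm 1 uses four all-reduces.

* The two in Lemma 5 take $O(d^2+d\log^3n)$ words.
* Collecting $B_C$ takes $O(d^2\log^2n)$ words.
* Line 6 takes $O((|C_0|+n/\varphi^2)\log n)$ words with the value of $\beta$ written there.

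In line 6 we may use the smaller value $\beta=|C_0|+n/(3L\varphi^2)$, because (8) gives $\sum_{j\notin C_0}s_j/h^2\le n/(3L\varphi^2)$. With this value, line 6 takes $O(d\log^3n+n/\varphi^2)$ words.

The local terms of $B$ and $Y$ are integers bounded by $a_{\max}m\,n^{O(1)}$, and Lemma 4 sends residues, so every number transmitted fits in a word. The initialization costs no more than one step. Since $d=O(k\log n)$ and $n/\varphi^2\le1+4f_D^2n/f^2$, we obtain the following counts.

**Corollary 1.** *Let $1\le D\le k$ and $f\ge f_D$. On the event of Theorem 6, QRBE with this value of $\beta$ uses*

$$\#messages=O\big(D^2k^{1/D}\log^3n\,\log P\big)$$

*on the critical path, and each processor sends and receives*

$$\#words=O\!\left(D^2k^{1/D}\log^3n\,\Big(f_D^2\,\frac n{f^2}+k^2\log^4n\Big)\right).$$

Taking $D=\min(k,\lceil1/\varepsilon\rceil)$ for fixed $0<\varepsilon\le1$ gives the bound in the abstract. The counts hold for any distribution of the entries, including a $P_r\times P_c$ grid, while the lower bounds concern row partitions. They cover the selection of the columns. Forming $R_{12}$ afterwards, if it is needed, is a separate cost.

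Every exchange at least doubles the volume, whose square is a positive integer bounded by $(a_{\max}mn)^{O(k)}$. The local work therefore consists of polynomially many arithmetic operations and semidefinite programs of order $O(k\log^3n)$. It is much larger than that of a tournament. We have not optimized the constants, and we make no claim about running times in practice.

## 6 Conclusion

For a matrix distributed by rows, the strong RRQR parameter and the volume of communication cannot both be independent of $n$. When $f$ lies between a polylogarithmic threshold and $\sqrt n/k$, the cost is $n/f^2$ words, up to a factor $k^\varepsilon$ and polylogarithmic factors. A single reduction needs about $k$ times more. Our upper bound does not cover constant $f$, and we do not know whether $f=2$ can be reached with $o(kn)$ words. It also remains open whether the factor $k^\varepsilon$ can be removed, and whether a cheaper certificate can replace the semidefinite programs.

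## References

[1] A. Andoni, R. Krauthgamer, and K. Onak. Streaming algorithms via precision sampling. *FOCS*, 2011.

[2] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.*, 68(4), 2004.

[3] M. Beaupère and L. Grigori. Communication avoiding low rank approximation based on QR with tournament pivoting. Preprint hal-02947991v2, 2021.

[4] C. Boutsidis, D. P. Woodruff, and P. Zhong. Optimal principal component analysis in distributed and streaming models. *STOC*, 2016.

[5] A. Brown, A. Laddha, M. Pittu, M. Singh, and P. Tetali. Determinant maximization via matroid intersection algorithms. *FOCS*, 2022.

[6] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.

[7] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 42(2), 1995.

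[8] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.

[9] J. W. Demmel, L. Grigori, M. Gu, and H. Xiang. Communication avoiding rank revealing QR factorization with column pivoting. *SIAM J. Matrix Anal. Appl.*, 36(1), 2015.

[10] P. Drineas, M. Magdon-Ismail, M. W. Mahoney, and D. P. Woodruff. Fast approximation of matrix coherence and statistical leverage. *J. Mach. Learn. Res.*, 13, 2012.

[11] J. A. Duersch and M. Gu. Randomized QR with column pivoting. *SIAM J. Sci. Comput.*, 39(4), 2017.

[12] I. Fakih and L. Grigori. Efficient QR-based column subset selection through randomized sparse embeddings. arXiv:2509.03198, 2025.

[13] L. Grigori and Z. Xue. Randomized strong rank-revealing QR for column subset selection and low-rank matrix approximation. arXiv:2503.18496, 2025.

[14] M. Gu and S. C. Eisenstat. Efficient algorithms for computing a strong rank-revealing QR factorization. *SIAM J. Sci. Comput.*, 17(4), 1996.

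[15] T. Lee, A. Shraibman, and R. Špalek. A direct product theorem for discrepancy. *CCC*, 2008.

[16] S. Mahabadi, I. Razenshteyn, D. P. Woodruff, and S. Zhou. Non-adaptive adaptive sampling on turnstile streams. *STOC*, 2020.

[17] J. Matoušek, A. Nikolov, and K. Talwar. Factorization norms and hereditary discrepancy. *Int. Math. Res. Not.*, 2020. arXiv:1408.1376.

[18] I. Newman. Private vs. common random bits in communication complexity. *Inform. Process. Lett.*, 39(2), 1991.

[19] A. Nikolov. Randomized rounding for the largest simplex problem. *STOC*, 2015.

[20] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12(4), 2012.

[21] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.

[22] J. Xiao, M. Gu, and J. Langou. Fast parallel randomized QR with column pivoting algorithms for reliable low-rank matrix approximations. arXiv:1804.05138, 2018.
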